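# Positive factorizations of causal MCARMA processes: a generic converse on the positive semi-definite cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benth and Karbach proved that a causal MCARMA process with transfer function $QP^{-1}$ is cone valued if $P$ splits into stable quasi-positive linear factors and $Q$ is completely monotone. We widen this sufficient condition to non-constant numerators and non-minimal representations, and we prove a converse. Consider the cone of positive semi-definite $d\times d$ matrices, $d\ge2$, and any $Q$ with invertible leading coefficient. For Lebesgue almost every stable $P$, the widened condition is necessary and sufficient for the process to be cone valued under all increasing Lévy noises. Moreover, factors of the form $x\mapsto ax+xa^\top$ suffice. The remaining positive models on this cone satisfy the condition after an explicit, arbitrarily small perturbation. For strictly positive transfer functions on other proper cones we obtain a sector condition on the poles, which on the orthant is sharp up to its boundary. Finally, exceptional models exist, and the number of factors cannot be bounded in terms of the order and the dimension.

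## 1. Introduction

A causal multivariate continuous-time autoregressive moving-average (MCARMA) process [9] is a Lévy-driven moving average
$$X_t=\int_{-\infty}^t g(t-s)\,\mathrm dL_s \tag{1.1}$$
whose kernel has a rational Laplace transform $H=QP^{-1}$. Here $P$ and $Q$ are operator polynomials of degrees $p>q$. For $p=1$ and $Q=I$ this is an Ornstein–Uhlenbeck (OU) process, and higher orders give richer autocovariances. If $X$ describes variances or a covariance matrix, it has to stay in a cone $K$, such as the orthant $\mathbb R_d^+$ or the cone $\mathbb S_d^+$ of positive semi-definite matrices.

For univariate processes, sufficient conditions in terms of zeros and poles are given in [1, 11, 16, 17]. Nielsen and Rohde [11] also have a sufficient condition on the orthant. OU processes on $\mathbb S_d^+$ with drift $x\mapsto ax+xa^\top$ were studied in [2]. For general cones, Benth and Karbach [3, Theorem 3.6] proved the following.

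- i) $X$ is $K$-valued, for all $K$-increasing $L$, if and only if $H$ is completely monotone with respect to the positive operators.
- ii) This is the case if $Q$ is completely monotone and $P$ is a product of factors $\lambda-M_k$ with stable quasi-positive $M_k$.

Cone-invariance in Banach spaces is treated in [4]. Condition i) is an infinite family of inequalities. Condition ii) is finite and shows how the process is built, but it is only sufficient, and it forces $q=0$.

We replace ii) by the requirement that
$$H(\lambda)=\sum_{k=1}^r N_k(\lambda-M_k)^{-1}\cdots(\lambda-M_1)^{-1} \tag{1.2}$$
with positive operators $N_k$ and stable quasi-positive operators $M_k$, where $r$ may exceed $p$. Our main result, Theorem 3.5, says that on $\mathbb S_d^+$, $d\geq 2$, this finite condition is generically *necessary*. For each $Q$ with invertible leading coefficient, including $Q=I$, it is equivalent to i) for almost every stable $P$. The $M_k$ can be taken of the form $x\mapsto a_kx+xa_k^\top$. In this sense almost every positive model is a positive combination of iterated OU processes of the kind in [2]. An explicit perturbation turns the result into an equivalence for all stable models.

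On the orthant the converse fails, and Theorem 3.7 describes the obstruction for strictly positive models. The same theorem restores the generic equivalence on every proper cone $K$ by passing to a power $K^m$.

The closest earlier results concern scalar kernels. O'Cinneide characterized phase-type densities [12] and showed that those with real poles have bidiagonal representations [13]. Mocanu and Commault [10] treat complex poles with cyclic blocks, whose size grows as the poles become more oscillatory. Horváth and Telek [8] made this construction explicit. For the orthant, see also [7].

Several of our tools come from this literature. Lemma 3.1 is an operator version of the deconvolution and Erlang tail steps in [8]. With scalar $M$, the recursion (3.2) is the spectral polynomial algorithm of [6]. In Theorem 3.7 we use cyclic blocks as in [10], and we bound poles as in [13]. The new difficulty is that all factors in (1.2) act on one fixed space, do not commute, and have no weights between them. We deal with it by a controllability argument (Lemmas 3.4 and 3.6).

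### 1.1. Layout of the article

Section 2 introduces positive factorizations and shows that positive models are generically strictly positive. Section 3 constructs factorizations, first on $\mathbb S_d^+$ and then on general cones. Section 4 gives examples that mark the limits of the results.

### 1.2. Notation

**Cones.** $V$ is a finite-dimensional real inner product space, and the inner product is extended bilinearly to $V_{\mathbb C}$. The cone $K\subset V$ is *proper*: closed, convex, pointed and with non-empty interior $K^\circ$. Its dual is $K^*$. We regard $\mathbb S_d^+$ as a self-dual cone in the space $\mathbb S_d$ of symmetric matrices, and $I_d$ is the identity matrix.

**Positive operators.** The operators $T\in\mathcal L(V)$ with $TK\subset K$ form a proper cone $\pi(K)$, with order $\succeq$. Its interior $\pi^\circ(K)$ consists of those $T$ with $\langle y,Tx\rangle>0$ for all non-zero $x\in K$, $y\in K^*$. We write $(u\otimes v)x=\langle v,x\rangle u$ and fix
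$$R=x_0\otimes y_0\in\pi^\circ(K),\qquad x_0\in K^\circ,\quad y_0\in(K^*)^\circ .$$
On $\mathbb S_d^+$ we take $Rx=\operatorname{tr}(x)I_d$. A positive operator with $Tx_0=0$ vanishes, so by compactness
$$\|T\|\le \mathrm{const}\cdot\langle y_0,Tx_0\rangle,\qquad T\in\pi(K). \tag{1.3}$$

**Quasi-positive operators.** We write $\tau(M)$ for the largest real part of an eigenvalue of $M$, and call $M$ *stable* if $\tau(M)<0$. We call $M$ *quasi-positive* if $e^{tM}\succeq0$ for all $t\ge0$. By [15] this is equivalent to
$$\langle y,Mx\rangle\ge0\quad\text{whenever } x\in K,\ y\in K^*,\ \langle y,x\rangle=0. \tag{1.4}$$
It is also equivalent to quasi-positivity of $M^*$ for $K^*$. On $\mathbb S_d^+$ the *Lyapunov operators* $\Lambda_ax=ax+xa^\top$ are quasi-positive. This class is closed under taking adjoints and adding real multiples of the identity $I$.

## 2. State-space models and positive factorizations

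Let $0\le q<p$ and
$$P(\lambda)=\lambda^pI-A_1\lambda^{p-1}-\dots-A_p,\qquad Q(\lambda)=C_0+C_1\lambda+\dots+C_q\lambda^q,$$
with coefficients in $\mathcal L(V)$ and $C_q\neq0$. "Almost every $P$" refers to Lebesgue measure for $(A_1,\dots,A_p)$. We call $P$ *stable* if all zeros of $\det P$ have negative real part.

The *kernel* $g$ is the inverse Laplace transform of $H=QP^{-1}$. It has a state-space realization of dimension $p\dim V$, the companion form [3, Section 2.1]. Hence $g$ is analytic in $t$ and continuous in the coefficients. Put $\kappa=p-q-1$ and $C_{-1}=0$. Expanding $H$ at infinity gives
$$g(t)=\frac{t^\kappa}{\kappa!}\,C_q+\frac{t^{\kappa+1}}{(\kappa+1)!}\,(C_{q-1}+C_qA_1)+O(t^{\kappa+2}),\qquad t\to0. \tag{2.1}$$

### 2.1. Positive factorizations

We call $H$, or the pair $(P,Q)$, *positive* if $g(t)\succeq0$ for all $t\ge0$. For stable $P$ this holds if and only if (1.1) is $K$-valued for every $K$-increasing Lévy process with a finite logarithmic moment.

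Sufficiency is clear. For necessity, let $L$ be a Poisson process with jump $x\in K$, and let $y\in K^*$. The Lévy measure of $\langle y,X_0\rangle$ is the image of Lebesgue measure under $t\mapsto\langle y,g(t)x\rangle$. A non-negative infinitely divisible law has no Lévy mass on $(-\infty,0)$ [14, Section 24], so this function is non-negative.

**Definition 2.1.** A *positive factorization* of $H$ of length $r$ is a representation (1.2) with *weights* $N_k\in\pi(K)$ and stable quasi-positive *factors* $M_k\in\mathcal L(V)$. For $K=\mathbb S_d^+$ it is of *Lyapunov type* if every $M_k$ is a Lyapunov operator.

**Proposition 2.2.** *If $H$ has a positive factorization, then $H$ is positive. For $L$ as above, $X_t=\sum_{k=1}^rN_kZ_t^{(k)}$, where the $Z^{(k)}$ are the stationary $K$-valued solutions of*
$$\mathrm dZ^{(1)}_t=M_1Z^{(1)}_t\,\mathrm dt+\mathrm dL_t,\qquad \mathrm dZ^{(k)}_t=\big(M_kZ^{(k)}_t+Z^{(k-1)}_t\big)\,\mathrm dt\quad(k\ge2). \tag{2.2}$$

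*Proof.* The kernel of $Z^{(k)}$ is the convolution $e^{\,\cdot\, M_k}*\dots*e^{\,\cdot\, M_1}$. It takes values in $\pi(K)$, and its Laplace transform is $(\lambda-M_k)^{-1}\cdots(\lambda-M_1)^{-1}$. ∎

**Remark 2.3.** Equation (1.2) says that $H=\tilde Q\tilde P^{-1}$ with
$$\tilde P(\lambda)=(\lambda-M_1)\cdots(\lambda-M_r),\qquad \tilde Q(\lambda)=\sum_{k=1}^rN_k(\lambda-M_{k+1})\cdots(\lambda-M_r).$$
A completely monotone polynomial is constant, since otherwise $Q\succeq0$ and $-Q'\succeq0$ would give $\pm C_q\succeq0$. Thus [3, Theorem 3.6 ii)] is the case $r=p$, $N_1=\dots=N_{p-1}=0$.

### 2.2. Strictly positive transfer functions

**Definition 2.4.** We call $H$, or $(P,Q)$, *strictly positive* if the following hold.

- **(S1)** $g(t)\in\pi^\circ(K)$ for all $t>0$.
- **(S2)** There are $\rho\in\mathbb R$, $\delta>0$, $u\in K^\circ$ and $v\in(K^*)^\circ$ with $e^{-\rho t}g(t)=u\otimes v+O(e^{-\delta t})$ as $t\to\infty$.
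- **(S3)** There are $c_0\in\mathbb R$ and $j\ge0$ such that $((\partial_t+c_0)^kg)(0)$ lies in $\pi(K)$ for $k<j$ and in $\pi^\circ(K)$ for $k=j$.

The number $\rho$ is the *dominant pole*. It is negative if $P$ is stable.

The first two properties can be produced by positive feedback of rank one.

**Lemma 2.5.** *Let $(P,Q)$ be positive, with $P$ not necessarily stable. Suppose that $C_q$ is invertible or lies in $\pi^\circ(K)$. Then for each $s>0$ the pair $(P-sRQ,Q)$ is positive and satisfies (S1) and (S2).*

*Proof.* Let $\gamma(t)=\langle y_0,g(t)x_0\rangle\ge0$, with Laplace transform $\varphi$. The new transfer function is
$$H_s=H(I-sRH)^{-1}=H+\frac{s}{1-s\varphi}\,HRH .$$
Expanding the geometric series shows that its kernel satisfies $g_s\succeq s\,(gR)*g\succeq0$.

Let $x\in K$ and $y\in K^*$ be non-zero. Then $C_qx\ne0$ and $C_q^*y\ne0$. By (2.1), the non-negative analytic functions
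$$t\mapsto\langle y,g(t)x_0\rangle\qquad\text{and}\qquad t\mapsto\langle y_0,g(t)x\rangle \tag{2.3}$$
are not identically zero, so their zeros are isolated. Their convolution $\langle y,((gR)*g)(t)x\rangle$ is therefore positive for $t>0$. This proves (S1).

Let $\rho_0$ be the largest real part of a pole of $H$. The integral defining $\varphi(\lambda)$ converges for $\lambda>\rho_0$. It diverges at $\rho_0$, because otherwise (1.3) would make $H$ bounded on $\{\Re\lambda>\rho_0\}$. So $\varphi$ decreases from $\infty$ to $0$ on $(\rho_0,\infty)$. Let $\rho>\rho_0$ solve $s\varphi(\rho)=1$.

We have $\varphi'(\rho)<0$, and $\Re\varphi(\lambda)<\varphi(\rho)$ whenever $\Re\lambda\ge\rho$ and $\lambda\ne\rho$. Hence $\rho$ is the only pole of $H_s$ in $\{\Re\lambda\ge\rho\}$. It is simple, with residue
$$|\varphi'(\rho)|^{-1}\,(H(\rho)x_0)\otimes(H(\rho)^*y_0).$$
Integrating the functions (2.3) against $e^{-\rho t}$ shows that both vectors are interior points. This proves (S2). ∎

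For $\varepsilon>0$ we define a perturbed model of the same order $(p,q)$ by
$$T_\varepsilon=I+\varepsilon R,\qquad Q_\varepsilon=T_\varepsilon QT_\varepsilon,\qquad P_\varepsilon=T_\varepsilon^{-1}PT_\varepsilon-\varepsilon RQ_\varepsilon . \tag{2.4}$$

**Proposition 2.6.**

*i) Fix $Q$ with $C_q$ invertible. For almost every $P$, if $(P,Q)$ is positive, then it is strictly positive.*

*ii) If $(P,Q)$ is any positive pair, then $(P_\varepsilon,Q_\varepsilon)$ is strictly positive for every $\varepsilon>0$.*

*Proof.* i) Let $\mathcal P$ be the closed set of all $P$ for which $(P,Q)$ is positive. By Lemma 2.5, $\mathcal P-sRQ\subset\mathcal P$ for $s>0$. Therefore the Borel set
$$\{P\in\mathcal P:\ P+sRQ\notin\mathcal P\text{ for all rational }s>0\}$$
meets each line of direction $RQ\neq0$ in at most one point. It is null by Fubini's theorem. Every other $P\in\mathcal P$ satisfies (S1) and (S2), by Lemma 2.5 applied to some $P+sRQ$.

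For (S3), put $D=C_{q-1}+C_qA_1$ and consider the open convex set $\Gamma=\pi^\circ(K)+\mathbb RC_q$. If $P\in\mathcal P$, then (2.1) gives $C_q\succeq0$ and $D\in\overline\Gamma$. The boundary of $\Gamma$ is null, and $A_1\mapsto D$ is an affine bijection. So for almost every $P\in\mathcal P$ there is $c_0$ with $D+(\kappa+1)c_0C_q\in\pi^\circ(K)$.

Now $((\partial_t+c_0)^kg)(0)$ equals $0$ for $k<\kappa$, equals $C_q$ for $k=\kappa$, and equals $D+(\kappa+1)c_0C_q$ for $k=\kappa+1$. Thus (S3) holds.

ii) The pair $(T_\varepsilon^{-1}PT_\varepsilon,Q_\varepsilon)$ has kernel $T_\varepsilon gT_\varepsilon\succeq0$. The leading coefficient of $Q_\varepsilon$ satisfies
$$T_\varepsilon C_qT_\varepsilon\succeq\varepsilon^2\langle y_0,C_qx_0\rangle R,$$
so it lies in $\pi^\circ(K)$ by (1.3). Lemma 2.5 gives (S1) and (S2), and (S3) holds with $j=\kappa$. ∎

**Remark 2.7.** Part i) is not vacuous. Take
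$$P=(\lambda+1)^pI-\sum_{k<p}F_k(\lambda+1)^k,\qquad Q=\sum_{k\le q}G_k(\lambda+1)^k$$
with $F_k,G_k\succeq0$ and the $F_k$ small. Then $P$ is stable, and $H$ is a power series in $(\lambda+1)^{-1}$ with coefficients in $\pi(K)$, hence positive. For each such $Q$, including $Q=I$, the stable $P$ with $(P,Q)$ positive therefore contain a non-empty open set.

## 3. Factorization of cone valued MCARMA processes

### 3.1. Removal of the non-dominant modes

Let $H$ be strictly positive. Replacing $H(\lambda)$ by $H(\lambda+\rho)$ preserves (S1)–(S3) and moves the dominant pole to $0$. After this shift, (S2) gives a real realization $g(t)=Ce^{tA}B$ with
$$A=\begin{pmatrix}0&0\\0&A'\end{pmatrix},\qquad B=\begin{pmatrix}\langle v,\cdot\rangle\\B'\end{pmatrix},\qquad C=\begin{pmatrix}u&C'\end{pmatrix}. \tag{3.1}$$
Here $(A',B',C')$ is a minimal realization of $g-u\otimes v$. So $A'$ is stable, its size is at most $p\dim V$, and its eigenvalues are the remaining poles.

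**Lemma 3.1.** *In this situation, for all sufficiently large $c$, we have $C(A+c)^kB\succeq0$ for every $k\ge0$, and $(I+A'/c)^k\to0$ as $k\to\infty$.*

*Proof.* Choose a norm with $\|e^{tA'}\|\le e^{-2\beta t}$ for some $\beta>0$. Since $I+A'/c-e^{A'/c}=O(c^{-2})$, both matrices have norm at most $e^{-\beta/c}$ for large $c$. This gives the second assertion. By telescoping,
$$\sup_{k\ge0}\big\|(I+A/c)^k-e^{kA/c}\big\|\le O(c^{-2})\sup_{k\ge0}ke^{-\beta(k-1)/c}=O(c^{-1}).$$

Put $g_k=(\partial_t+c_0)^kg$. By (S3), $g_j(t)\in\pi^\circ(K)$ on some interval $[0,t_0]$ with $t_0>0$. The identity
$$g_k(t)=e^{-c_0t}g_k(0)+\int_0^te^{-c_0(t-s)}g_{k+1}(s)\,\mathrm ds$$
shows by downward induction that $g_k\succeq0$ on $[0,t_0]$ for all $k\le j$. For $c_1>\max(c_0,0)$, the function
$$h=(1+\partial_t/c_1)^jg=c_1^{-j}\sum_{k=0}^j\binom jk(c_1-c_0)^{j-k}g_k$$
thus maps $[0,t_0]$ into $\pi^\circ(K)$.

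By (S1) and (S2), $g([t_0,\infty))$ lies in a compact subset of $\pi^\circ(K)$, and each derivative of $g$ is bounded. So we can fix $c_1$ such that $h([0,\infty))$ lies in a compact subset of $\pi^\circ(K)$.

For $0\le i\le j$ set $G_{k,i}=C(A+c)^k(A+c_1)^iB$. The telescoping bound gives
$$c^{-k}c_1^{-j}G_{k,j}=h(k/c)+O(c^{-1})$$
uniformly in $k$. Hence $G_{k,j}\succeq0$ for all $k$, once $c\ge c_1$ is large. Also $G_{0,i}\succeq0$, by (S3) and the binomial formula. For $i<j$ we have
$$G_{k+1,i}=G_{k,i+1}+(c-c_1)G_{k,i}.$$
Induction on $k$ shows that all $G_{k,i}\succeq0$. The case $i=0$ is the first assertion. ∎

Lemma 3.1 supplies positive weights for arbitrarily many scalar factors. To obtain a finite sum we must also annihilate the modes of $A'$, while the dominant mode stays positive. Let $\mathfrak F$ be either the class of all operators that are quasi-positive for $K^*$ or, if $K=\mathbb S_d^+$, the class of Lyapunov operators.

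**Definition 3.2.** Let $\Re\mu<0$. A *$\mu$-step* with $F\in\mathfrak F$ is the transition
$$(v,w)\longmapsto\big(-Fv,\ (\mu-F)w\big),\qquad (v,w)\in(K^*)^\circ\times V_{\mathbb C}.$$
It is allowed only if $-Fv\in(K^*)^\circ$. A pair is *$\mu$-removable* if finitely many steps lead to $w=0$.

Multiplying $v$ by a positive number, or $w$ by a non-zero complex number, does not affect removability. For real $\mu$, the single step $F=\mu I$ removes every pair.

The operator $F$ of an allowed step is stable. Indeed, $Fv\le-\delta v$ in the order of $K^*$ for some $\delta>0$. Hence $0\le e^{tF}v\le e^{-\delta t}v$, and $v$ is an interior point.

**Proposition 3.3.** *Let $H$ be strictly positive with dominant pole $\rho<0$. Suppose that, for each non-real pole $\mu$, every pair is $(\mu-\rho)$-removable. Then $H$ has a positive factorization with all $M_k^*\in\mathfrak F$ and with $N_r\in\pi^\circ(K)$. If each removal takes at most $n_0$ steps, then at most $n_0\,p\dim V$ factors are not multiples of $I$.*

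*Proof.* We shift $H$ and use (3.1). It suffices to obtain (1.2) with $\tau(M_k)\le0$, because shifting back adds $\rho I$ to each factor.

For a linear map $W$ from $V$ to the state space and $M\in\mathcal L(V)$, put $\mathcal T_MW=AW-WM$. Then
$$(\lambda-A)^{-1}W=\big[W+(\lambda-A)^{-1}\mathcal T_MW\big](\lambda-M)^{-1}. \tag{3.2}$$
Iterating (3.2) shows the following. If $\mathcal T_{M_r}\cdots\mathcal T_{M_1}B=0$, then (1.2) holds with
$$N_k=C\,\mathcal T_{M_{k-1}}\cdots\mathcal T_{M_1}B .$$

*Termination.* Write $W=(\langle v,\cdot\rangle;W')$ in the blocks of (3.1). Then $\mathcal T_M$ replaces $v$ by $-M^*v$ and $W'$ by $A'W'-W'M$. Choose a basis $\xi_1,\xi_2,\dots$ of complex row vectors with
$$\xi_iA'\in\mu_i\xi_i+\operatorname{span}(\xi_1,\dots,\xi_{i-1}).$$
The conditions $\xi_1W'=\dots=\xi_{i-1}W'=0$ are preserved by every $\mathcal T_M$. When they hold and $\xi_iW'=\langle w,\cdot\rangle$, the map $\mathcal T_M$ replaces $w$ by $(\mu_i-M^*)w$. So it acts on $(v,w)$ as a $\mu_i$-step with $F=M^*$.

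We can therefore remove the rows $\xi_iW'$ one after another. This gives stable operators $\hat M_1,\dots,\hat M_s$ and maps
$$W_0=B,\qquad W_i=\mathcal T_{\hat M_i}W_{i-1}=(\langle v_i,\cdot\rangle;W_i'),$$
with all $v_i\in(K^*)^\circ$ and $W_s'=0$. Then $\mathcal T_0W_s=AW_s=0$.

*Positivity.* Take $c$ from Lemma 3.1 and use the factors
$$\underbrace{-cI,\dots,-cI}_{n\text{ times}},\ \hat M_1,\dots,\hat M_s,\ 0 .$$
The map $\mathcal T_{-cI}$ is left multiplication by $A+c$, and it commutes with every $\mathcal T_M$. So this sequence also annihilates $B$. Its first $n$ weights are $C(A+c)^kB\succeq0$ for $k<n$. The others are
$$C(A+c)^nW_i=c^n\big(u\otimes v_i+C'(I+A'/c)^nW_i'\big),\qquad 0\le i\le s.$$
The $W_i$ do not depend on $n$, so these weights lie in $\pi^\circ(K)$ for large $n$. Non-scalar factors are needed only for the non-real $\mu_i$, which gives the count. ∎

### 3.2. Positive semi-definite MCARMA processes

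**Lemma 3.4.** *Let $K=\mathbb S_d^+$ with $d\ge2$, let $\Re\mu<0$, and let $\omega=\Im\mu\ne0$. Then every pair is $\mu$-removable by at most $16d$ steps with Lyapunov operators.*

*Proof.* An invertible congruence $x\mapsto bxb^\top$ conjugates $\Lambda_a$ to $\Lambda_{bab^{-1}}$. Applying it to both $v$ and $w$ thus does not change the number of steps needed. So we normalize $v=I_d$ at the start and after each step, and record only $w$, up to a non-zero scalar. We use two kinds of steps.

(a) For a skew-symmetric $J$ and $s>0$, the operator $F=\Lambda_J-sI$ has $-FI_d=sI_d$. It acts by
$$w\mapsto(\mu+s-\Lambda_J)w .$$

(b) For a positive definite $y$, the operator $F=-\frac12\Lambda_{y^{-1}}$ has $-FI_d=y^{-1}$. After normalization it acts by
$$w\mapsto w'=y^{1/2}\big(\mu w+\tfrac12(y^{-1}w+wy^{-1})\big)y^{1/2}.$$
In particular $I_d\mapsto I_d+\mu y$, and
$$\operatorname{tr}w'=\mu\operatorname{tr}(yw)+\operatorname{tr}w. \tag{3.3}$$

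*Part 1: $8(d-1)$ steps lead from $w$ to $(\operatorname{tr}w/d)\,I_d$.*

Let $e_1,\dots,e_d$ be any orthonormal basis, and put $J=e_le_k^\top-e_ke_l^\top$ with $k\neq l$. The function $e^{\phi\Lambda_J}x=e^{\phi J}xe^{-\phi J}$ is a trigonometric polynomial in $\phi$ of degree at most two. So $\Lambda_J$ is diagonalizable with spectrum in $\{0,\pm\mathrm i,\pm2\mathrm i\}$.

Apply (a) four times, with $s=-\Re\mu$ and the matrices $\pm\omega J$, $\pm\omega J/2$. This multiplies $w$ by
$$\omega^4(I+\Lambda_J^2)(I+\tfrac14\Lambda_J^2)=\omega^4\,\Pi_{kl},\qquad\text{where}\quad \Pi_{kl}x=\frac1{2\pi}\int_0^{2\pi}e^{\phi J}xe^{-\phi J}\,\mathrm d\phi .$$
The map $\Pi_{kl}$ replaces $x_{kk}$ and $x_{ll}$ by their mean. It deletes the other entries in the rows and columns $k,l$ and leaves the rest unchanged. It is real, preserves the trace and fixes $I_d$.

A real traceless symmetric matrix $x$ has zero diagonal in some orthonormal basis. To see this, choose a unit vector $e_1$ with $e_1^\top xe_1=0$ and continue on its orthogonal complement. In that basis $\Pi_{d-1,d}\cdots\Pi_{23}\Pi_{12}x=0$.

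We apply this first to the traceless part of $\Re w$. We then apply it, in a new basis, to the traceless part of the resulting imaginary part. This proves Part 1.

*Part 2: four steps lead from $I_d$ to a traceless matrix.*

Put $\nu=1+\mu\notin\mathbb R$ and
$$\sigma_1=e_1e_1^\top-e_2e_2^\top,\qquad\sigma_2=e_1e_2^\top+e_2e_1^\top,\qquad J=e_2e_1^\top-e_1e_2^\top .$$
Then $\Lambda_J\sigma_1=2\sigma_2$ and $\Lambda_J\sigma_2=-2\sigma_1$. Step (b) with $y=I_d+\frac12\sigma_1$ gives $\nu I_d+\frac\mu2\sigma_1$. Two steps (a) with $s=1$ and the matrix $tJ/2$, $t>0$, then give
$$w=\nu^3I_d+\tfrac\mu2\big((\nu^2-t^2)\sigma_1-2\nu t\,\sigma_2\big).$$
Now apply (b) with $y=I_d+\alpha t^{-2}\sigma_1+\beta t^{-1}\sigma_2$, where $\alpha,\beta\in\mathbb R$. By (3.3), the new trace is
$$d\nu^4+\mu^2\big(\alpha(\nu^2t^{-2}-1)-2\nu\beta\big).$$
Setting this to zero gives two real linear equations for $(\alpha,\beta)$. As $t\to\infty$ they converge to a regular system, because $1$ and $\nu$ are linearly independent over $\mathbb R$. So a solution exists and stays bounded for large $t$, and then $y$ is positive definite. This proves Part 2.

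Part 1 leads from any $w$ either to $0$ or, up to a scalar, to $I_d$. In the second case we apply Part 2 and then Part 1 again. The total is at most $16(d-1)+4$ steps. ∎

We can now state the main result.

**Theorem 3.5.** *Let $K=\mathbb S_d^+$ with $d\ge2$, and let $0\le q<p$.*

*i) If $P$ is stable and $(P,Q)$ is strictly positive, then $QP^{-1}$ has a positive factorization of Lyapunov type. At most $8pd^2(d+1)$ of its factors are not multiples of the identity.*

*ii) Fix any $Q$ with $C_q$ invertible. For almost every stable $P$ the following are equivalent:*

- *(a) the MCARMA process (1.1) is $\mathbb S_d^+$-valued for every $\mathbb S_d^+$-increasing Lévy process with a finite logarithmic moment;*
- *(b) $QP^{-1}$ has a positive factorization;*
- *(c) $QP^{-1}$ has a positive factorization of Lyapunov type.*

*iii) For every stable $P$ and every $Q$ with $C_q\ne0$, statement (a) holds if and only if $Q_\varepsilon P_\varepsilon^{-1}$ from (2.4) has a positive factorization of Lyapunov type for all sufficiently small $\varepsilon>0$.*

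*Proof.* Part i) follows from Proposition 3.3 and Lemma 3.4, since $\dim\mathbb S_d=d(d+1)/2$.

In ii), the implications (c)⇒(b)⇒(a) hold for every stable $P$ by Proposition 2.2. Outside the null set of Proposition 2.6 i), statement (a) implies strict positivity, and then i) gives (c).

For iii), note that $(P_\varepsilon,Q_\varepsilon)\to(P,Q)$ as $\varepsilon\to0$, so $P_\varepsilon$ is stable for small $\varepsilon$. If (a) holds, Proposition 2.6 ii) and part i) give the factorizations. Conversely, if they exist, then $g$ is a pointwise limit of $\pi(K)$-valued kernels, and $\pi(K)$ is closed. ∎

For the stochastic covariance models of [3, Section 4], this means that little is lost by working with the chains (2.2) and $M_k=\Lambda_{a_k}$. These chains are Markov processes on $(\mathbb S_d^+)^r$. They reproduce almost every positive causal MCARMA covariance model exactly, in the sense of ii), with the same driving noise.

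### 3.3. General cones and the positive orthant

Let $\Sigma(K)$ be the set of all eigenvalues of stable operators that are quasi-positive for $K$. It is invariant under conjugation, positive scaling and shifts to the left, so it is a sector around the negative real axis. In this subsection $\mathfrak F$ consists of all operators that are quasi-positive for $K^*$.

**Lemma 3.6.** *If $\mu\in\Sigma(K)$ is not real, then every pair is $\mu$-removable.*

*Proof.* Let $\Omega$ be the set of pairs $(v,w)$ for which $\Re w$ and $\Im w$ are linearly independent and span a plane meeting $K^*$ only in $0$. This set is open. By separation, the last condition means that $\langle\ell,w\rangle=0$ for some $\ell\in K^\circ$.

*One point of $\Omega$ is removable.* Choose a stable $F_0\in\mathfrak F$ and $w_0\neq0$ with $F_0w_0=\mu w_0$. Put
$$v_0=-F_0^{-1}y_0=\int_0^\infty e^{tF_0}y_0\,\mathrm dt\in(K^*)^\circ .$$
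The step $F_0$ removes $(v_0,w_0)$. Since $\mu\notin\mathbb R$, the vectors $\Re w_0,\Im w_0$ span a plane. For $t=\pi/|\Im\mu|$, the $K^*$-preserving map $e^{tF_0}$ acts on this plane as a negative scalar. Hence $(v_0,w_0)\in\Omega$, and in particular $\dim V\ge3$.

*Removability is locally constant on $\Omega$.* Let $v\in(K^*)^\circ$ and $\ell\in K^\circ$ with $\langle\ell,v\rangle=1$. Since $v\otimes\ell\in\pi^\circ(K^*)$, the operator
$$F_Y=v\otimes\ell+Y-2I$$
belongs to $\mathfrak F$ for all small $Y\in\mathcal L(V)$. If $\langle\ell,w\rangle=0$, the corresponding step is
$$(v,w)\mapsto\big(v-Yv,\ (\mu+2)w-Yw\big). \tag{3.4}$$

Let $(v,w)\in\Omega$, choose such an $\ell$, and let $(v_1,w_1)$ and $(v_2,w_2)$ be close to $(v,w)$. The equations
$$-F_Yv_1=v_2,\qquad(\mu-F_Y)w_1=(\mu+2)w_2$$
prescribe small values of $Y$ on $v_1,\Re w_1,\Im w_1$. These vectors are close to the independent triple $v,\Re w,\Im w$, so there is a small solution $Y$. Thus any two pairs near $(v,w)$ are linked by a step, up to scaling.

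*All of $\Omega$ is removable.* Consider the triples $(v,\ell,w)$ in which $(\Re w,\Im w)$ is an independent pair in $\ell^\perp$. They form a bundle over the convex set $(K^*)^\circ\times K^\circ$, and $\Omega$ is its continuous image. So $\Omega$ is connected if $\dim V\ge4$. If $\dim V=3$, it has two components, given by the sign of $\det(v,\Re w,\Im w)$.

Take independent real vectors $x,x'\in\ell^\perp$ and a small $Y$ with $Yx=\pm\varepsilon x'$. Since $\Im\mu\ne0$, the step (3.4) sends $(v,x)$ into $\Omega$. If $\dim V=3$, the two signs give the two components. In every dimension, some step therefore sends a whole neighbourhood of $(v,x)$ into the component of $(v_0,w_0)$. This neighbourhood contains $(v,x\pm\mathrm i\eta x')$ for small $\eta>0$, so it meets every component. Hence all of $\Omega$ is removable.

It also follows that $(v,w)$ has a removable neighbourhood whenever $w\neq0$ and $\langle\ell,w\rangle=0$. Indeed, either $(v,w)\in\Omega$, or $w$ is a complex multiple of a real vector $x\in\ell^\perp$.

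*Arbitrary pairs.* Choose $\ell\in K^\circ$ with $\langle\ell,v\rangle=1$, and write $w=\alpha v+w^\perp$ with $\langle\ell,w^\perp\rangle=0$. For $m>0$, the step $F=m\,v\otimes\ell-(m+1)I$ gives
$$\big(v,\ (\mu+1)\alpha v+(\mu+1+m)w^\perp\big).$$
After scaling, this tends to $(v,w^\perp)$ as $m\to\infty$. So $(v,w)$ is removable if $w\notin\mathbb Cv$.

If $w=\alpha v\ne0$, first use $F_Y$ with $v'=v-Yv\notin\mathbb Rv$. The new second entry $\alpha(\mu v+v')$ is not in $\mathbb Cv'$, and the previous case applies. ∎

For $T\in\mathcal L(V)$, let $T^{[m]}$ map $(x_1,\dots,x_m)\in V^m$ to $(T\bar x,\dots,T\bar x)$, where $\bar x=\frac1m\sum_ix_i$. The transfer function $H^{[m]}$, driven by $(L,\dots,L)$, produces $(X,\dots,X)$. For $m\geq2$ put
$$\Delta_m=\{z\in\mathbb C:\ |\Im z|\le-\Re z\cdot\cot(\pi/m)\}.$$

**Theorem 3.7.** *Let $K$ be a proper cone, let $P$ be stable, and let $H=QP^{-1}$ be strictly positive with dominant pole $\rho$. Let $\mathcal Z$ be the set of all $\mu-\rho$, where $\mu$ is a non-real pole of $H$.*

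*i) If $\mathcal Z\subset\Sigma(K)$, then $H$ has a positive factorization with $N_r\in\pi^\circ(K)$. If it has such a factorization, then $\mathcal Z\subset\overline{\Sigma(K)}$.*

*ii) Let $K=\mathbb R_d^+$ with $d\ge2$. If $\mathcal Z$ lies in the interior of $\Delta_d$, then $H$ has a positive factorization. If it has any positive factorization, then $\mathcal Z\subset\Delta_d$.*

*iii) If $\mathcal Z$ lies in the interior of $\Delta_m$, then $H^{[m]}$ has a positive factorization on $K^m$. This is the case for all large $m$.*

*Proof.* i) Sufficiency follows from Proposition 3.3 and Lemma 3.6.

Conversely, let $\psi\succeq0$ be the kernel of $\tilde P^{-1}$ from Remark 2.3. Choose $\varepsilon>0$ with $N_r\succeq\varepsilon R$. Then $g\succeq\varepsilon R\psi$, and (1.3) gives $\psi(t)=O(e^{\rho t})$. So $\det\tilde P=\prod_k\det(\lambda-M_k)$ has no zero with real part above $\rho$, that is, $\tau(M_k)\le\rho$ for all $k$. Each pole $\mu$ of $H$ is an eigenvalue of some $M_k$. Hence $\mu-\rho-\eta\in\Sigma(K)$ for every $\eta>0$.

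iii) The map $T\mapsto T^{[m]}$ preserves positivity, interior positivity and rank. So $H^{[m]}$ is strictly positive, with the same poles as $H$.

Let $S$ be the cyclic shift on $V^m$. For $\alpha,\beta>0$, the operator $\beta(S-I)-\alpha I$ is stable and quasi-positive for $K^m$. Its eigenvalues include $\beta(e^{\pm2\pi\mathrm i/m}-1)-\alpha$. These numbers cover all non-real interior points of $\Delta_m$, so i) applies. The last claim holds because $\mathcal Z$ is a finite subset of the open left half-plane.

ii) Sufficiency follows from i) in the same way, using the cyclic shift on $\mathbb R^d$.

For necessity we use the theorem of Dmitriev and Dynkin [5]: if $M$ is a real square matrix of size at most $d$ with non-negative off-diagonal entries, then its eigenvalues lie in $\tau(M)+\Delta_d$.

The chain (2.2) gives $g(t)=\mathbf Ce^{t\mathbf A}\mathbf B$ with entrywise non-negative $\mathbf B$ and $\mathbf C$. The matrix $\mathbf A$ is block triangular, with non-negative off-diagonal entries and diagonal blocks of size $d$. Delete all coordinates that lie on no path from an input to an output in the directed graph of $\mathbf A$. This leaves $g$ unchanged, as one sees by expanding $e^{t(\mathbf A+c)}$ into paths for large $c$.

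In the reduced system, every column of $\mathbf Ce^{\mathbf A}$ and every row of $e^{\mathbf A}\mathbf B$ is non-zero. Therefore $\|e^{t\mathbf A}\|\le\mathrm{const}\cdot\|g(t+2)\|$, and $\tau(\mathbf A)\le\rho$. Each pole of $H$ is an eigenvalue of a diagonal block of size at most $d$, so it lies in $\rho+\Delta_d$. ∎

**Corollary 3.8.** *Let $K$ be any proper cone, and fix $Q$ with $C_q$ invertible. For almost every stable $P$, the pair $(P,Q)$ is positive if and only if $(QP^{-1})^{[m]}$ has a positive factorization on $K^m$ for some $m$.*

*Proof.* Necessity follows from Proposition 2.6 i) and Theorem 3.7 iii). Sufficiency follows from Proposition 2.2, because $T^{[m]}\in\pi(K^m)$ implies $T\in\pi(K)$. ∎

## 4. Examples and limits of the criterion

The first example shows the difference between the two principal cones.

**Example 4.1.** For $\omega>0$ let $g(t)=\big(e^{-t}+\tfrac12e^{-2t}\cos\omega t\big)R$. This kernel is strictly positive on every proper cone, with poles $-1$ and $-2\pm\mathrm i\omega$. On $\mathbb S_d^+$, $d\geq2$, it has a positive factorization of Lyapunov type for every $\omega$. On $\mathbb R_d^+$, $d\geq2$, it has a positive factorization if $\omega<\cot(\pi/d)$, and none if $\omega>\cot(\pi/d)$.

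The exceptional set in Theorem 3.5 ii) cannot be dropped, and the number of scalar factors in part i) cannot be bounded in terms of $p$ and $d$.

**Proposition 4.2.** *Let $K=\mathbb S_d^+$ with $d\ge2$, and let $T\in\{I,R\}$. For $a\in\mathbb R$ consider the model of order $(3,2)$ with*
$$P(\lambda)=(\lambda+1)(\lambda+2)^2I,\qquad Q_a(\lambda)=\big((\lambda+2)^2-a(\lambda+1)\big)T .$$

*i) For $a=e$, Euler's number, the model is positive but has no positive factorization.*

*ii) For $T=R$ and $a<e$ it has a positive factorization, but the minimal length tends to infinity as $a\uparrow e$.*

*Proof.* The kernel is $e^{-2t}(e^t-at)\,T$. It is positive exactly when $a\le e$. For $T=R$ and $a<e$ it is strictly positive, so Theorem 3.5 i) applies.

Let $\mathcal E_r\subset(-\infty,e]$ be the set of $a$ that admit a positive factorization of length at most $r$. The identity (1.2), positivity of the weights, stability and condition (1.4) are all first-order statements over the reals with integer coefficients. By the Tarski–Seidenberg theorem, $\mathcal E_r$ is a finite union of intervals, possibly degenerate, whose finite endpoints are algebraic. Since $e$ is transcendental, $\sup\mathcal E_r<e$ for every $r$. Both assertions follow. ∎

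## References

1. K. Ball, Completely monotonic rational functions and Hall's marriage theorem, *J. Combin. Theory Ser. B* 61 (1994).
2. O. E. Barndorff-Nielsen and R. Stelzer, Positive-definite matrix processes of finite variation, *Probab. Math. Statist.* 27 (2007).
3. F. E. Benth and S. Karbach, Multivariate continuous-time autoregressive moving-average processes on cones, arXiv:2206.08782.
4. F. E. Benth, S. Karbach and A. Khedher, Measure-valued CARMA processes, arXiv:2505.08852.
5. N. Dmitriev and E. Dynkin, On characteristic roots of stochastic matrices, *Izv. Akad. Nauk SSSR Ser. Mat.* 10 (1946).
6. Q.-M. He and H. Zhang, Spectral polynomial algorithms for computing bi-diagonal representations for phase type distributions and matrix-exponential distributions, *Stoch. Models* 22 (2006).
7. J. M. van den Hof, Realization of continuous-time positive linear systems, *Systems Control Lett.* 31 (1997).
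8. I. Horváth and M. Telek, A constructive proof of the phase-type characterization theorem, arXiv:1502.00521.
9. T. Marquardt and R. Stelzer, Multivariate CARMA processes, *Stochastic Process. Appl.* 117 (2007).
10. S. Mocanu and C. Commault, Sparse representations of phase-type distributions, *Stoch. Models* 15 (1999).
11. M. S. Nielsen and V. Rohde, On non-negative solutions of SDDEs with an application to CARMA processes, arXiv:2010.08284.
12. C. A. O'Cinneide, Characterization of phase-type distributions, *Stoch. Models* 6 (1990).
13. C. A. O'Cinneide, Phase-type distributions and invariant polytopes, *Adv. Appl. Probab.* 23 (1991).
14. K. Sato, *Lévy Processes and Infinitely Divisible Distributions*, Cambridge University Press, 1999.
15. H. Schneider and M. Vidyasagar, Cross-positive matrices, *SIAM J. Numer. Anal.* 7 (1970).
16. H. Taghavian, R. Drummond and M. Johansson, Logarithmically completely monotonic rational functions, arXiv:2302.08773.
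17. H. Tsai and K. S. Chan, A note on non-negative continuous time processes, *J. R. Stat. Soc. Ser. B* 67 (2005).
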